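# Junction points of linear–quadratic control problems and the associativity equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear–quadratic control problems with mixed control–state constraints and a finite–dimensional parameter are studied near an extremal with finitely many distinct, non–tangential junction points, under the usual regularity assumptions of sensitivity analysis. We ask which functions of the parameter can occur as junction points and as cost. Both are shown to be generated by a solution of an integrable system, the symmetric Darboux system. Conversely, every nondegenerate solution of that system is reproduced at a point, to any finite order, by a strictly convex problem. If the junction points are coordinates on the parameter space, the cost satisfies the associativity (WDVV) equations.

More is true for a time–invariant plant with Riccati terminal cost and nondegenerate steady–state cost, which starts in equilibrium with all controls at their bounds and releases each control once. The release times are then orthogonal coordinates on the space of bounds, and their sum equals the Laplacian of the optimal cost up to an explicit constant.

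**Keywords:** Parametric control problems, mixed control–state constraints, junction points, sensitivity analysis, Darboux system, WDVV equations.

## 1. Introduction

The following problem, depending on $p\in\mathbb R^d$, will be called $LQ(p)$: minimize

$$J=g(x(b),p)+\int_a^bL(t,x,u,p)\,dt \tag{1}$$

subject to

$$\dot x=f(t,x,u,p),\qquad x(a)=\varphi(p),\qquad \psi(x(b),p)=0, \tag{2}$$

$$C(t,x,u,p)\le0 . \tag{3}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\psi$, $C$ are vector–valued. As functions of $(x,u,p)$, the data $g,L$ are polynomials of degree at most two and $f,\varphi,\psi,C$ are affine. All coefficients are smooth, meaning $C^\infty$, in $t$. Initial states, bounds, targets and linear prices are typical parameters.

An asterisk denotes transposition. The second and third derivatives of a function of $p$ are regarded as quadratic and cubic forms.

**The question.** Maurer and Pesch 1994 prove that non–tangential junction points $t_1(p),\dots,t_N(p)$ are differentiable, and their formula (41) gives the derivatives. Their Example 2 evaluates it for two junction points and two parameters, one parameter at a time. Are such sensitivities tied to each other, or to the optimal cost $V(p)$?

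If the parameter may enter nonlinearly, they are not. Minimizing $\int(u-\prod_i(t-t_i(p)))^2dt$ subject to $u\le0$ produces any prescribed distinct junction points, and any function of $p$ can be added to the cost. For $LQ(p)$ there are relations. The purpose of this paper is to find all of them.

**Sensitivity analysis and explicit solutions.** Solution differentiability was extended to vector–valued constraints by Malanowski and Maurer 1996. For strictly convex linear–quadratic problems in discrete time, $V$ is quadratic on each region of constant active set; see Bemporad et al. 2002. In continuous time, Brunovský 1980 constructs a regular synthesis, Goebel and Subbotin 2007 prove differentiability of the value function of the constrained regulator, and Sakizlis, Perkins and Pistikopoulos 2005 compute parametric solutions.

The closest work is Lamakani and Pistikopoulos 2026, who use the fact that trajectories are affine in the parameter once the junction points are frozen. We start from the same fact and determine how the coefficients depend on the frozen points. We know of no earlier description of the functions $V$ and $t_i$ that can occur.

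**Integrable systems.** The equations that appear go back to Darboux 1910. Their connection with systems of hydrodynamic type is due to Tsarev 1991. Their connection with the associativity equations of Witten, Dijkgraaf, Verlinde and Verlinde (WDVV) is developed in Dubrovin 1996. The WDVV equations without a constant metric were introduced by Marshakov, Mironov and Morozov 1996. We require neither a unit nor homogeneity.

Several of our arguments have relatives in that field. Endpoints of the support of an equilibrium measure obey integrable equations; see Lax and Levermore 1983 and, for WDVV, Chekhov et al. 2003. Equation (14) below resembles the resolvent identity of Bellman 1957 and the dressing method of Zakharov 1998. Ganzha 1996 proves a finite–order completeness theorem for Ribaucour transformations of triply orthogonal systems. To our knowledge, the link with constrained control and the realization theorems are new.

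**Results.** The question is answered in two steps, under assumptions (A1)–(A4) of section 2.

*First step.* Section 3 shows that $V$ and the $t_i$ are generated by a solution of the symmetric Darboux system. Section 4 deduces, among other relations,

$$D^3V=\sum_{i=1}^Nw_i\,(dt_i)^3,\qquad w_i=\pm\,\dot C(t_i)\,\dot\mu(t_i). \tag{4}$$

Here $\dot C$ and $\dot\mu$ are the one–sided slopes of the switching constraint and of its multiplier. Theorem 4.2 contains the orthogonality and Laplacian formulas for time–invariant plants.

*Second step.* Section 5 shows that there are no further relations between derivatives of any finite order. If the $dt_i$ are linearly independent, all relations follow from (4) with $w_i\ne0$.

Three examples are worked out in section 6.

## 2. The boundary value problem with frozen junction points

Put $H=L+\lambda^*f$ and $\tilde H=H+\mu^*C$. An *extremal* consists of a feasible pair $(x,u)$ and multipliers $\lambda,\mu,\nu$, with $u$ and $\mu$ continuous, such that

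$$\dot\lambda=-\tilde H_x^*,\quad \tilde H_u=0,\quad \mu\ge0,\quad \mu^*C=0,\quad \lambda(b)=g_x^*+\psi_x^*\nu . \tag{5}$$

Optimality will not be needed. If $J$ is a convex functional of the control, every extremal is a global minimum.

**The structure of the nominal extremal.** Fix an extremal for $p=p_0$. Suppose that there are points $a=t_0^0<t_1^0<\dots<t_N^0<t_{N+1}^0=b$ such that the set of active constraints is a fixed set $I_j$ on $(t_j^0,t_{j+1}^0)$. The sets $I_{i-1}$ and $I_i$ are to differ in exactly one index $\kappa(i)$. Put $\epsilon_i=1$ if this constraint is released at $t_i^0$, and $\epsilon_i=-1$ if it becomes active.

**(A1)** $H_{uu}=L_{uu}(t)$ is positive definite on $[a,b]$.

**(A2)** The gradients $C_{r,u}(t)$, $r\in I_j$, are linearly independent on $[t_j^0,t_{j+1}^0]$.

**(A3)** On $[t_j^0,t_{j+1}^0]$ we have $C_r=0<\mu_r$ for $r\in I_j$ and $C_r<0=\mu_r$ for $r\notin I_j$, except that $C_{\kappa(i)}=\mu_{\kappa(i)}=0$ at $t_i^0$. At that point $\dot C_{\kappa(i)}\ne0$, the derivative being taken on the inactive side.

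**Switching functions.** Write $z=(x,\lambda)$. For $t$ near the $j$-th arc define

$$h_j(t,z,p)=\min\{H(t,x,u,\lambda,p)\mid C_r=0,\ r\in I_j\},\qquad F_j=(h_{j,\lambda}^*,\,-h_{j,x}^*).$$

The minimizer and its multiplier are affine in $(z,p)$, and $h_j$ is quadratic. On the $j$-th arc, the state and adjoint equations read $\dot z=F_j$.

Near $t_i^0$, let $I$ be the smaller of the sets $I_{i-1},I_i$, with minimum $h_I$ and minimizer $u_I$. Let $\bar c$ be the value of $C_{\kappa(i)}$ at $u_I$. By (A1) and (A2), the minimum of $H$ under the additional constraint $C_{\kappa(i)}=c$ is

$$h_I+\tfrac12\rho_i(t)(c-\bar c)^2$$

with a smooth $\rho_i>0$. The multiplier of the additional constraint is minus the derivative with respect to $c$, so it equals $\rho_i\bar c$ at $c=0$.

Hence the function $\sigma_i(t,z,p)=\rho_i^{1/2}\bar c$, which is affine in $(z,p)$, satisfies

$$h_{i-1}-h_i=\tfrac12\epsilon_i\sigma_i^2,\qquad C_{\kappa(i)}=\rho_i^{-1/2}\sigma_i,\qquad \mu_{\kappa(i)}=\rho_i^{1/2}\sigma_i . \tag{6}$$

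The second formula refers to the inactive side and the third to the active side. Where $\sigma_i=0$, the controls and multipliers of the two sides coincide.

For $\zeta=(y,\eta)$ and $\zeta'=(y',\eta')$ put $\omega(\zeta,\zeta')=y^*\eta'-\eta^*y'$. The vector $e_i(t)=(\sigma_{i,\lambda}^*,-\sigma_{i,x}^*)$ depends on $t$ only, and

$$F_{i-1}-F_i=\epsilon_i\sigma_ie_i,\qquad \sigma_{i,z}\zeta=\omega(e_i,\zeta). \tag{7}$$

Along the extremal, $\sigma_i$ is of class $C^1$. By (6) and (A3), its derivative at the junction has the sign of $-\epsilon_i$. We set

$$w_i=\epsilon_i\dot\sigma_i^2=\epsilon_i\,\dot C_{\kappa(i)}\,\dot\mu_{\kappa(i)} . \tag{8}$$

**Freezing the junction points.** Let $\tau=(\tau_1,\dots,\tau_N)$ be near $\tau^0=(t_1^0,\dots,t_N^0)$, and put $\tau_0=a$, $\tau_{N+1}=b$. The problem $BVP(\tau,p)$ asks for a continuous $z$ and a vector $\nu$ with

$$\dot z=F_j(t,z,p)\ \text{ on }(\tau_j,\tau_{j+1}),\quad x(a)=\varphi(p),\quad \psi(x(b),p)=0,\quad \lambda(b)=g_x^*+\psi_x^*\nu . \tag{9}$$

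No junction conditions are imposed, so the associated control may jump. The variational system is

$$\dot\zeta=F_{j,z}(t)\zeta,\qquad y(a)=0,\quad \psi_xy(b)=0,\quad \eta(b)=g_{xx}y(b)+\psi_x^*\nu' . \tag{10}$$

Shooting reduces (9) to a square linear system for $(\lambda(a),\nu)$. Its matrix $M(\tau)$ does not depend on $p$. It corresponds to the matrix (24) of Maurer and Pesch 1994.

**(A4)** $M(\tau^0)$ is regular.

For $\tau$ near $\tau^0$, problem (9) then has a unique solution $z(t,\tau,p)$. It is affine in $p$, and its restriction to each arc extends to a smooth function of $(t,\tau,p)$.

## 3. The variational system and the Darboux equations

Let $W(\tau,p)$ be the cost of the solution of (9). It is a quadratic polynomial in $p$. Put

$$s_i(\tau,p)=\sigma_i(\tau_i,z(\tau_i,\tau,p),p)=\ell_i(\tau)^*p+s_i(\tau,0).$$

We write $\partial_i=\partial/\partial\tau_i$.

By (A4), system (10) has exactly one solution $\zeta_j$ which jumps by $e_j(\tau_j)$ at $\tau_j$ and is continuous elsewhere. Define

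$$\beta_{ij}(\tau)=\omega\bigl(e_i(\tau_i),\zeta_j(\tau_i)\bigr),\qquad i\ne j . \tag{11}$$

These functions do not depend on $p$.

Since (10) is Hamiltonian, $\omega(\zeta_i,\zeta_j)$ is constant on each arc. It vanishes at $a$ and $b$ by the boundary conditions. It jumps by $\beta_{ij}$ at $\tau_i$ and by $-\beta_{ji}$ at $\tau_j$. Therefore $\beta_{ij}=\beta_{ji}$.

**Moving one junction point.** The arcwise derivative $\partial_jz$ solves (10) and is continuous at $\tau_i$ for $i\ne j$. Differentiating $z(\tau_j^-)=z(\tau_j^+)$ shows that its jump at $\tau_j$ is $F_{j-1}-F_j=\epsilon_js_je_j$. Thus

$$\partial_jz=\epsilon_js_j\zeta_j , \tag{12}$$

and (7), (11) give

$$\partial_js_i=\epsilon_j\beta_{ij}s_j\qquad(i\ne j). \tag{13}$$

The same argument applies to $\partial_l\zeta_j$ for $l\ne j$. This function is continuous at $\tau_j$, because $e_j(\tau_j)$ does not depend on $\tau_l$. Its only jump is at $\tau_l$, and equals

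$$(F_{l-1,z}-F_{l,z})\zeta_j(\tau_l)=\epsilon_l\beta_{lj}e_l .$$

Hence $\partial_l\zeta_j=\epsilon_l\beta_{lj}\zeta_l$, and

$$\partial_l\beta_{ij}=\epsilon_l\beta_{il}\beta_{lj}\qquad(i,j,l\text{ distinct}). \tag{14}$$

Finally let $(y,\eta)=\partial_iz$, and let superscripts $\pm$ denote limits at $\tau_i$. On the $j$-th arc we have $L=h_j-\lambda^*\dot x$, so the derivative of the integrand with respect to $\tau_i$ is $-\frac d{dt}(\lambda^*y)$. Moreover $y(a)=0$, $\lambda(b)^*y(b)=g_xy(b)$, and $y$ jumps by $f^--f^+$ at $\tau_i$. It follows that

$$\partial_iW=L^--L^++\lambda^*(f^--f^+)=h_{i-1}-h_i .$$

This is the familiar formula for the derivative with respect to a switching time; compare Hager 2023. By (6) it becomes

$$\partial_iW=\tfrac12\epsilon_is_i^2 . \tag{15}$$

Equations (14) form the symmetric Darboux system, and (13) is its associated linear problem.

**Definition.** A *Darboux datum* with signs $\epsilon_i=\pm1$ consists of functions $\beta_{ij}(\tau)=\beta_{ji}(\tau)$, $s_i(\tau,p)$ and $W(\tau,p)$, smooth near a point $(\tau^0,p_0)$, such that

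- $s_i$ is affine and $W$ is quadratic in $p$,
- (13), (14) and (15) hold,
- $s_i=0$ and $\epsilon_i\partial_is_i<0$ at $(\tau^0,p_0)$.

By (13), the Jacobian $(\partial_js_i)$ is diagonal wherever $s=0$. So the equations

$$s_i(t(p),p)=0\quad(i=1,\dots,N),\qquad V(p)=W(t(p),p) \tag{16}$$

define smooth functions near $p_0$ with $t(p_0)=\tau^0$. We say that the datum *generates* $(V,t)$.

**THEOREM 3.1** *Assume (A1)–(A4). Then $(\beta,s,W)$ is a Darboux datum. Let $(V,t)$ be the pair it generates. For $p$ near $p_0$, the solution of $BVP(t(p),p)$ is an extremal of $LQ(p)$ satisfying (A1)–(A4), with junction points $t_i(p)$ and cost $V(p)$. Along it, $\partial_is_i=\dot\sigma_i$.*

PROOF. Where $s_i=0$, (12) gives $\partial_iz=0$ and hence $\partial_is_i=\dot\sigma_i$. At $(\tau^0,p_0)$ this number has the sign of $-\epsilon_i$, so we have a Darboux datum.

For $\tau=t(p)$, the control and the multiplier are continuous because $\sigma_i$ vanishes at $t_i(p)$. Near that point, $C_{\kappa(i)}$ and $\mu_{\kappa(i)}$ have the correct signs by (6), since $\dot\sigma_i$ keeps its sign. All other strict inequalities in (A3) persist by continuity, as do (A2) and (A4). ∎

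## 4. Relations between the sensitivities

Let $(V,t)$ be generated by a Darboux datum. Put $c_i(p)=\partial_is_i(t(p),p)$ and $w_i=\epsilon_ic_i^2$, in agreement with (8). Differentiating (16) gives

$$\ell_i(t(p))=-c_i\nabla t_i=\epsilon_i|w_i|^{1/2}\,\nabla t_i . \tag{17}$$

By (15), both $\partial_iW$ and its gradient in $p$ vanish where $s_i=0$. Therefore $DV=W_p$ and $D^2V=P(t(p))$, where $P(\tau)=W_{pp}$. Also $\partial_iP=\epsilon_i\ell_i\ell_i^*$ by (15).

Let $V_\xi$ denote the derivative of the Hessian matrix of $V$ in the direction $\xi$. Then

$$V_\xi=\sum_i\epsilon_i\,dt_i(\xi)\,\ell_i\ell_i^* . \tag{18}$$

**THEOREM 4.1** *Under (A1)–(A4) the following statements hold near $p_0$.*

*(a) The Hessian of $V$ is a function of the junction points alone, and (4) holds with the weights (8).*

*(b) On the hyperplane $\ker dt_i$,*

$$D^2t_i=\sum_{j\ne i}\epsilon_j\beta_{ij}\,\frac{c_j}{c_i}\,(dt_j)^2 . \tag{19}$$

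*(c) If $\partial t_i/\partial p_1\ne0$ for all $i$, the junction points solve the diagonal systems of hydrodynamic type*

$$\frac{\partial t_i}{\partial p_r}=v_i^r(t)\,\frac{\partial t_i}{\partial p_1},\qquad v_i^r=\frac{\ell_{ir}}{\ell_{i1}} .$$

*The velocities satisfy Tsarev's integrability condition $\partial_jv_i^r=(v_j^r-v_i^r)\,\partial_j\log|\ell_{i1}|$ for $j\ne i$.*

*(d) If $N=d$ and the $dt_i$ are linearly independent, $V$ satisfies the WDVV equations*

$$V_\xi V_e^{-1}V_{\xi'}=V_{\xi'}V_e^{-1}V_\xi \tag{20}$$

*for all $\xi,\xi'$ and every $e$ with $dt_i(e)\ne0$, $i=1,\dots,N$.*

PROOF. Part (a) follows from (17) and (18). For (b), differentiate (17) in a direction $\xi\in\ker dt_i$, multiply by $\xi^*$, and use $\partial_j\ell_i=\epsilon_j\beta_{ij}\ell_j$. The same two relations give (c).

In case (d), the matrix $\Lambda=(\ell_1,\dots,\ell_N)$ is regular, and (18) gives

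$$V_e^{-1}V_\xi=(\Lambda^*)^{-1}\operatorname{diag}\bigl(dt_i(\xi)/dt_i(e)\bigr)\Lambda^* .$$

These matrices commute, which is (20). ∎

**Start–up problems.** Now let $d=m$, and let the parameters be the bounds of the controls of a time–invariant plant:

$$\dot x=Ax+Bu,\qquad x(a)=Xp,\quad X=-A^{-1}B,\qquad u_r\le p_r\quad(r=1,\dots,m). \tag{21}$$

Here $A$ is regular, and any of the inequalities may be reversed. The initial state is the equilibrium belonging to $u=p$. Let

$$L=\tfrac12(x^*Qx+2u^*Sx+u^*Ru)+L_1(t,x,u),\qquad g=\tfrac12x^*\Pi x+g_1(x),$$

where $L_1$ and $g_1$ are linear in $(x,u)$. The matrices are constant, $Q,R,\Pi$ are symmetric, $R$ is positive definite, and $\Pi$ solves the algebraic Riccati equation

$$A^*\Pi+\Pi A+Q=K^*RK,\qquad K=R^{-1}(S+B^*\Pi). \tag{22}$$

We speak of a *start–up problem* if, in addition, the nominal extremal satisfies (A3) with $I_0=\{1,\dots,m\}$ and $I_N=\emptyset$. The Hessian of the running cost in the steady state $(x,u)=(Xp,p)$ is

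$$G=(I+KX)^*R(I+KX).$$

**THEOREM 4.2** *In a start–up problem, $V$ is the optimal value, and near $p_0$*

$$\sum_{i=1}^Nw_i\,\nabla t_i\,\nabla t_i^*=G . \tag{23}$$

*If $G$ is regular and each control is released exactly once, so that $N=m$, then:*

*(a) The junction points are orthogonal coordinates for the constant metric $G$:*

$$\nabla t_i^*\,G^{-1}\nabla t_j=\frac{\delta_{ij}}{\dot C_{\kappa(i)}\,\dot\mu_{\kappa(i)}} .$$

*(b) The matrices $G^{-1}V_\xi$ commute; that is, $V$ solves the WDVV equations with metric $G$. The eigenvalues of $G^{-1}V_\xi$ are the sensitivities $dt_i(\xi)$.*

*(c) The total time which the controls spend at their bounds is*

$$\sum_{i=1}^m\bigl(t_i(p)-a\bigr)=\operatorname{tr}\,G^{-1}\bigl(D^2V(p)-X^*\Pi X\bigr).$$

PROOF. By (22), the quadratic part of $J$ equals

$$\tfrac12p^*X^*\Pi Xp+\tfrac12\int_a^b(u+Kx)^*R(u+Kx)\,dt .$$

So $J$ is strictly convex in $u$. For any $\tau$ in the simplex $a<\tau_1<\dots<\tau_N<b$, problem (9) is the optimality system for minimizing $J$ subject to $u_r=p_r$, $r\in I_j$, on the $j$-th arc.

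If $p=0$ and the linear terms are dropped, the minimizer is $u=0$, $x=0$, and then $\lambda=0$. Hence $M(\tau)$ is regular on the whole simplex. Assumptions (A1) and (A2) hold for all $t$, so (13)–(15) are valid on the simplex as well.

The part of the solution of (9) that is linear in $p$ solves the problem without linear terms. Consequently

$$\xi^*\bigl(P(\tau)-X^*\Pi X\bigr)\xi=\min\int_a^b(v+Ky)^*R(v+Ky)\,dt,$$

where $\dot y=Ay+Bv$, $y(a)=X\xi$, and $v_r=\xi_r$ for $r\in I_j$ on the $j$-th arc.

On the first arc the integrand equals $\xi^*G\xi$. On the last arc it vanishes for $v=-Ky$. By time invariance, the contribution of the remaining arcs depends only on the differences $\tau_{j+1}-\tau_j$. A common shift of all $\tau_i$ therefore yields

$$\sum_i\epsilon_i\ell_i\ell_i^*=\sum_i\partial_iP=G . \tag{24}$$

Together with (17), this proves (23). The trial control equal to $\xi$ on $[a,\tau_N]$ and to $-Ky$ afterwards also gives

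$$0\le P(\tau)-X^*\Pi X\le(\tau_N-a)G . \tag{25}$$

If $N=m$, all $\epsilon_i$ equal $1$, and (24) reads $\Lambda\Lambda^*=G$. For regular $G$ we obtain

$$\ell_i^*G^{-1}\ell_j=\delta_{ij}$$

on the simplex. This proves (a). By (18), $G^{-1}V_\xi=(\Lambda^*)^{-1}\operatorname{diag}(dt_i(\xi))\Lambda^*$, which proves (b).

Finally, $\partial_i\operatorname{tr}G^{-1}P=\ell_i^*G^{-1}\ell_i=1$. Hence $\operatorname{tr}G^{-1}(P-X^*\Pi X)-\sum_i(\tau_i-a)$ is constant on the simplex. Letting $\tau_N\to a$ in (25) shows that the constant is zero. ∎

By (a), the length of each gradient $\nabla t_i$ can be read off the nominal solution without solving a boundary value problem for the sensitivities.

## 5. Completeness of the relations

We first show that (4) encodes the whole Darboux datum when the junction points are independent. The lemma is a variant of the construction of canonical coordinates in Dubrovin 1996. The proof given here needs no metric and allows $N<d$.

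**LEMMA 5.1** *Let $V$ be smooth near $p_0$ and let $D^3V=\sum_{i=1}^N\theta_i^3$, where the $\theta_i$ are smooth, pointwise linearly independent 1-forms.*

*(a) Locally $\theta_i^3=w_i(dt_i)^3$ with smooth functions $t_i$ and $w_i\ne0$. The signs of the $w_i$ can be prescribed.*

*(b) For any such functions, $(V,t)$ is generated by a Darboux datum with $\epsilon_i=\operatorname{sign}w_i$.*

PROOF. Let $T(p)$ be the second–order Taylor polynomial of $V$ at $p$, written in a new variable $\hat p$. Thus $T$ takes values in the space of quadratic polynomials, and

$$dT=\tfrac12D^3V(\,\cdot\,,\hat p-p,\hat p-p)=\tfrac12\sum_ia_i^2\,\theta_i,\qquad a_i=\theta_i(\hat p-p).$$

The $a_i$ are linearly independent affine functions of $\hat p$. Complete them to a basis of the affine functions. The pairwise products of the basis elements, squares included, form a basis of the quadratic polynomials.

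Let $\gamma_i$ be the $a_i$-component of $da_i$. The coefficient of $a_i^2$ in $d(dT)=0$ gives $d\theta_i=-2\gamma_i\wedge\theta_i$. By the Frobenius theorem, $\theta_i$ is a multiple of an exact form $dt_i$. Replacing $t_i$ by $-t_i$ reverses the sign of $w_i$. This proves (a).

For (b), put $s_i=\epsilon_i|w_i|^{1/2}dt_i(\hat p-p)$, so that $dT=\frac12\sum\epsilon_is_i^2\,dt_i$. The map $t$ is a submersion. Hence locally $T(p)=W(t(p),\cdot)$ with a smooth $W$ satisfying (15). In particular $s_i^2$, and by continuity $s_i$, depends on $p$ only through $\tau=t(p)$.

Equality of the mixed derivatives of $W$ gives

$$\epsilon_is_i\,\partial_js_i=\epsilon_js_j\,\partial_is_j .$$

For $i\ne j$, the polynomials $s_i,s_j$ have degree one and are not proportional. So $s_j$ divides $\partial_js_i$. This is (13), and the last identity shows that $\beta_{ij}=\beta_{ji}$. Comparing the coefficients of $s_j$ in $\partial_l\partial_js_i=\partial_j\partial_ls_i$ gives (14).

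Setting $\hat p=p$ gives (16). Differentiating $s_i(t(p),p)=0$ then yields $\partial_is_i=-\epsilon_i|w_i|^{1/2}$, as required. ∎

Let $k\ge1$. Two pairs $(V,t)$ and $(\hat V,\hat t)$ *agree to order $k$* at $p_0$ if the derivatives of $t-\hat t$ of orders $1,\dots,k$ and those of $V-\hat V$ of orders $3,\dots,k+2$ vanish there. Additive constants in the $t_i$ are thus disregarded. The lower derivatives of $V$ can be adjusted freely by adding a quadratic polynomial in $p$ to $g$.

We now come to the main result.

**THEOREM 5.2 (Realization)** *Let $(V,t)$ be generated by any Darboux datum, and let $k\ge1$. Then there is a problem $LQ(p)$, strictly convex in the control and satisfying (A1)–(A4) with the given signs $\epsilon_i$, whose optimal value and junction points agree with $(V,t)$ to order $k$ at $p_0$. If the signs alternate, a scalar control with the single constraint $u\le0$ suffices.*

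PROOF. After translations we may assume $p_0=0$ and $\tau^0=(1,\dots,N)$.

*Step 1: the free derivatives.* Call

$$\partial_i^\alpha\partial_j^{\alpha'}\beta_{ij}(\tau^0)\quad(i<j,\ \alpha+\alpha'\le k),\qquad \partial_i^\alpha s_i(\tau^0,\cdot)\quad(\alpha\le k) \tag{26}$$

the *free derivatives* of a datum. By (13) and (14), every other $\tau$-derivative of $\beta$ or $s$ of order at most $k$ is a universal polynomial in derivatives of lower order. By induction, (26) determines all derivatives of $\beta$ and $s$ up to order $k$. Implicit differentiation of (16), together with (18), shows that data with equal free derivatives generate pairs which agree to order $k$.

*Step 2: scaling.* For $\delta>0$ put $\tau^\delta=\tau^0+\delta(\tau-\tau^0)$ and

$$\beta^\delta(\tau)=\delta\beta(\tau^\delta),\qquad s^\delta(\tau,p)=\delta^{-1}s(\tau^\delta,\delta p),\qquad W^\delta(\tau,p)=\delta^{-3}W(\tau^\delta,\delta p).$$

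This is again a Darboux datum. It generates $\delta^{-3}V(\delta p)$ and, up to constants, $\delta^{-1}t(\delta p)$. It suffices to realize it for one $\delta$, because multiplying $t,x,u,p$ by $\delta$ and the cost by $\delta^3$ undoes the scaling.

As $\delta\to0$, its free derivatives tend to those of

$$\beta_{ij}=0,\qquad s_i=c_i(\tau_i-i)+\ell_i(\tau^0)^*p,\qquad c_i=\partial_is_i(\tau^0,0). \tag{27}$$

*Step 3: a family of control problems.* Take $m=N$ and $\kappa(i)=i$. If the signs alternate, we may instead take $m=1$ and $\kappa(i)=1$. Let $n_0=N(k+1)$, and let $\dot x=Ax+Bu$ stand for

$$\dot x_{rl}=-l\,x_{rl}+u_r,\qquad r=1,\dots,m,\quad l=1,\dots,n_0 .$$

Consider the problem of minimizing

$$\int_0^{N+1}\Bigl(\tfrac12|u+K(t)x|^2-\phi(t,p)^*u\Bigr)dt,\qquad x(0)=0,\quad u\le0 . \tag{28}$$

It is strictly convex, since $u\mapsto u+Kx$ is injective. The coefficients range over the following finite–dimensional family.

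- The entries of $K(t)$ in the column of $x_{rl}$ are $e^{lt}$ times arbitrary polynomials of degree less than $n_0$.
- We have $\phi=\phi^0(t)+\pi(t,p)$, where $\pi$ is affine in $p$ and is a polynomial of degree less than $n_0$ in $t$.

The smooth function $\phi^0$ is fixed. Its $r$-th component vanishes exactly at the points $i$ with $\kappa(i)=r$, and equals $c_i(t-i)$ near them. For $m=1$ this is possible because the $c_i$ alternate in sign.

By Hermite interpolation, choose $\pi^0$, linear in $p$, with

$$\pi^0_{\kappa(i)}(t,p)=\ell_i(\tau^0)^*p+O(|t-i|^{k+1}).$$

For $(K,\pi)=(0,\pi^0)$ and $p=0$, the solution is $\lambda=0$, $u=\min(\phi^0,0)$, $\mu=\max(\phi^0,0)$. It satisfies (A1)–(A4) with the signs $\epsilon_i$.

For nearby $(K,\pi)$, the functions $\beta$ and $s$ of (28) are therefore defined. Let $\Theta(K,\pi)$ be the list (26) of their derivatives. The map $\Theta$ is smooth.

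*Step 4: $\Theta$ is a submersion at $(0,\pi^0)$.* The switching functions are

$$\sigma_i=(\phi-Kx-B^*\lambda)_{\kappa(i)} .$$

For $K=0$ we have $\lambda=0$, so $s_i=\phi_{\kappa(i)}(\tau_i,p)$. By Hermite interpolation, variations of $\pi$ produce arbitrary variations of the free derivatives of $s$. They do not affect $\beta$.

The variational system is

$$\dot y=Ay+Bv,\qquad \dot\eta=-A^*\eta-K^*(v+Ky),\qquad y(0)=0,\quad \eta(N+1)=0 .$$

Here $v_r=0$ for active $r$, and $v_r=-(Ky+B^*\eta)_r$ otherwise. For $K=0$, the solution $\zeta_i$ has $\eta=0$ and $v=0$, and for $t>\tau_i$ its component $y$ is column $\kappa(i)$ of $-e^{A(t-\tau_i)}B$.

For small $K$ we therefore have $v=O(|K|)$. Backward integration of the equation for $\eta$ gives $\eta=O(|K|^2)$ for $t>\tau_i$. By (11), for $i<j$,

$$\beta_{ij}=\beta_{ji}=\bigl(K(\tau_j)\,e^{A(\tau_j-\tau_i)}B\bigr)_{\kappa(j)\kappa(i)}+O(|K|^2). \tag{29}$$

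Since $\beta$ is jointly smooth in $(\tau,K)$, this expansion may be differentiated in $\tau$.

The entries of $K(t)e^{A(t-t')}B$ are independent, arbitrary linear combinations of the functions $t^\alpha e^{lt'}$ with $0\le\alpha<n_0$ and $1\le l\le n_0$. By Hermite interpolation in $t$ and in $e^{t'}$, their derivatives up to order $k$ can be prescribed at all points $(t,t')=(j,i)$.

Thus the derivative of $\Theta$ is block triangular with surjective diagonal blocks. We have also found that $\Theta(0,\pi^0)$ is the list of free derivatives of (27).

*Step 5: conclusion.* A submersion is open. Hence, for small $\delta$, the free derivatives of the scaled datum equal $\Theta(K,\pi)$ for some $(K,\pi)$ as close to $(0,\pi^0)$ as we wish.

For this problem $s_i(\tau^0,0)=0$. The continuity argument in the proof of Theorem 3.1 shows that the solution of $BVP(\tau^0,0)$ is an extremal satisfying (A1)–(A4). By convexity, it and the neighbouring extremals are global minima. Steps 1 and 2 complete the proof. ∎

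**COROLLARY 5.3** *Let $V,t_1,\dots,t_N$ be smooth on an open set, with $dt_1,\dots,dt_N$ linearly independent everywhere. The following are equivalent:*

*(i) $D^3V=\sum w_i(dt_i)^3$ with nowhere vanishing coefficients $w_i$.*

*(ii) At every point and to every order, $(V,t)$ agrees with the optimal value and the junction points of some strictly convex problem $LQ(p)$ satisfying (A1)–(A4).*

*If only $V$ is to be matched, a scalar control with one constraint and $N$ junction points suffices.*

PROOF. Agreement to order one and Theorem 4.1(a) show that (ii) implies (i). Conversely, the $w_i$ in (i) are smooth because the $dt_i$ are independent. Apply Lemma 5.1(b) and Theorem 5.2. For the last assertion, choose alternating signs in Lemma 5.1(a). ∎

Theorem 4.2(b) has a converse as well. Note that under its hypotheses $V_\xi\ne0$ for all $\xi\ne0$.

**THEOREM 5.4** *Let $G$ be a constant positive definite matrix, and let $V$ be smooth near $p_0=0$. Suppose that at each point the matrices $G^{-1}V_\xi$ commute, and that $V_\xi(0)\ne0$ for $\xi\ne0$. Then for every $k\ge1$ there are a start–up problem with $N=m=d$, optimal value $\hat V$ and metric $\hat G$, and a regular matrix $U$, such that $U^*\hat GU=G$ and the derivatives of $\hat V(Up)-V(p)$ of orders $3,\dots,k+2$ vanish at $0$.*

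PROOF. *Step 1: an orthonormal datum.* The matrices $G^{-1}V_\xi(0)$ commute and are self–adjoint for $G$. In a common $G$-orthonormal eigenbasis, the symmetric tensor $D^3V(0)$ is diagonal. Its diagonal entries are nonzero by hypothesis, so some $G^{-1}V_\xi(0)$ has simple eigenvalues.

The eigenvectors of this matrix extend smoothly to nearby points, where they diagonalize all the commuting matrices. Hence $D^3V=\sum_{i=1}^d\theta_i^3$ with smooth, nonzero, $G^{-1}$-orthogonal forms. Lemma 5.1 gives a datum with all $\epsilon_i=1$, and its vectors $\ell_i$ are $G^{-1}$-orthogonal by (17).

By (13), $\partial_j(\ell_i^*G^{-1}\ell_i)=0$ for $j\ne i$. So $\ell_i^*G^{-1}\ell_i=\chi_i'(\tau_i)>0$ for a function $\chi_i$ of one variable. Replace $t_i$ by $\chi_i(t_i)$ and apply Lemma 5.1(b) again. By (17), this divides $\ell_i$ by $(\chi_i')^{1/2}$. The new $\ell_i$ are orthonormal.

*Step 2: the free derivatives.* Differentiating the orthonormality relations and using (13) gives

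$$\partial_i\ell_i=-\sum_{j\ne i}\beta_{ij}\ell_j . \tag{30}$$

Thus $\sum_l\partial_l\ell_i=0$. Then $\sum_l\partial_l\beta_{ij}=0$ by (13), and (14) turns this into

$$\partial_i\beta_{ij}=-\partial_j\beta_{ij}-\sum_{l\ne i,j}\beta_{il}\beta_{lj}. \tag{31}$$

By induction on the order, (30) and (31) show that the free derivatives (26) are determined by the basis $\ell_i(\tau^0)$ together with

$$\partial_j^\alpha\beta_{ij}(\tau^0)\quad(i<j),\qquad \partial_i^\alpha s_i(\tau^0,0),\qquad \alpha\le k . \tag{32}$$

*Step 3: realization.* Repeat Steps 2–5 of the previous proof with $\kappa(i)=i$ and the following changes in (28). The matrix $K$ is constant, $\pi$ does not depend on $p$, $\pi^0=0$, the initial state is $Xp$, and the constraint is $u\le p$. This problem has the form (21), (22) with $R=I$, $S=K$, $Q=K^*K$ and $\Pi=0$. Its metric $\hat G$ is regular for small $K$.

The variational system is unchanged, and (29) becomes

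$$\beta_{ij}=\sum_lK_{j,il}\,e^{-l(\tau_j-\tau_i)}+O(|K|^2),\qquad i<j,$$

where $K_{j,il}$ is the entry in row $j$ and in the column of $x_{il}$. By the regularity of Vandermonde matrices, the map from $(K,\pi)$ to the quantities (32) is a submersion at $(0,0)$. We obtain a start–up problem for which (32) coincides with the corresponding list of the scaled datum.

By the proof of Theorem 4.2, its vectors $\hat\ell_i$ are $\hat G^{-1}$-orthonormal. Define $U$ by $U^*\hat\ell_i(\tau^0)=\ell_i(\tau^0)$. Then $U^*\hat GU=G$ by (24). After the substitution $p\mapsto Up$, all free derivatives coincide. Undoing the scaling preserves the form (21), (22) and the metric. ∎

## 6. Three examples

**EXAMPLE 1 (Two burners with minimum loads).** A furnace idles in equilibrium and is to be heated up towards the final time. Minimize

$$\tfrac18x(b)^2-\gamma x(b)+\int_a^b\bigl(\tfrac12x^2+\tfrac16u_1^2+\tfrac1{10}u_2^2\bigr)dt$$

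subject to

$$\dot x=-x+u_1+u_2,\qquad x(a)=p_1+p_2,\qquad u_1\ge p_1,\quad u_2\ge p_2 ,$$

where $0<p_1/3<p_2/5$. Equation (22) holds with $\Pi=1/4$, and

$$p^*Gp=(p_1+p_2)^2+\tfrac13p_1^2+\tfrac15p_2^2 .$$

With $Y=-\lambda$, the extremal satisfies $u_1=\max(p_1,3Y)$, $u_2=\max(p_2,5Y)$ and

$$\dot Y=Y+x,\qquad \ddot Y=Y+u_1+u_2,\qquad \dot Y(b)+3Y(b)=4\gamma .$$

For large $\gamma$ and a long enough horizon, $Y$ increases through $p_1/3$ at $t_1$ and through $p_2/5$ at $t_2$. Put $q=3p_2/10$. The slopes $\alpha_i=\dot Y(t_i)$ are

$$\alpha_1=\tfrac43p_1+p_2,\qquad \alpha_2=\bigl(\tfrac34\alpha_1^2+9q^2\bigr)^{1/2}.$$

The function $\dot Y+2Y+p_2/2$ is proportional to $e^{2t}$ on the middle arc, and $\dot Y+3Y$ is proportional to $e^{3t}$ on the last arc. Hence

$$t_2=b+\frac13\log\frac{\alpha_2+2q}{4\gamma},\qquad t_1=t_2-\frac12\log\frac{2(\alpha_2+3q)}{3\alpha_1},$$

valid whenever $a<t_1$ and $t_2<b$. The weights (8) are $w_1=3\alpha_1^2$ and $w_2=5\alpha_2^2$.

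In the linear coordinates $(\alpha_1,q)$ we have $G=\operatorname{diag}(3/4,\,5)$ and

$$dt_1=\frac{(2\alpha_2+9q)\,d\alpha_1-5\alpha_1\,dq}{6\alpha_1(\alpha_2+2q)},\qquad dt_2=\frac{3\alpha_1\,d\alpha_1+4(2\alpha_2+9q)\,dq}{12\alpha_2(\alpha_2+2q)} .$$

These forms are $G^{-1}$-orthogonal. Since $4(2\alpha_2+9q)^2+15\alpha_1^2=36(\alpha_2+2q)^2$, their squared lengths are $1/w_1$ and $1/w_2$. This confirms Theorem 4.2(a) by direct computation.

**EXAMPLE 2 (A prepotential as optimal cost).** Let $0<p_1<\dots<p_d$, put $q_0=0$ and $q_r=p_r$, and consider

$$V=\tfrac12\sum_{r<r'}(q_{r'}-q_r)^2\log(q_{r'}-q_r).$$

This is the perturbative Seiberg–Witten prepotential studied by Marshakov, Mironov and Morozov 1996, whose residue method we use. For $\xi\in\mathbb R^d$ put

$$\Phi(z)=\sum_{r=0}^d\frac1{z-q_r},\qquad \Xi(z)=\sum_{r=1}^d\frac{\xi_r}{z-q_r}.$$

The function $\Phi$ has $d$ simple real zeros $z_i$. With $\xi_0=0$, the residue theorem for $\Xi^3/\Phi$ gives

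$$D^3V(\xi,\xi,\xi)=\sum_{r<r'}\frac{(\xi_{r'}-\xi_r)^3}{q_{r'}-q_r}=\sum_{i=1}^d\frac{\Xi(z_i)^3}{\Phi'(z_i)} .$$

The forms $\xi\mapsto\Xi(z_i)$ are independent, since the numerator of $\Xi$ has degree less than $d$. By Lemma 5.1 and Theorem 5.2, at any point and to any finite order, $V$ is the optimal cost of a strictly convex problem with one scalar control, the constraint $u\le0$ and $d$ junction points.

**EXAMPLE 3 (Two obstructions).** No problem $LQ(p)$ satisfying (A1)–(A4) at $p=0$ has exactly the junction points

$$t_1=1+p_1,\qquad t_2=2+p_2,\qquad t_3=3+p_3+p_1p_2 .$$

Indeed, at $p=0$ the form $D^2t_3=2\,dp_1dp_2$ on $\ker dt_3$ is not a combination of $(dp_1)^2$ and $(dp_2)^2$. This contradicts (19).

Next, (4) bounds the number of junction points from below by the least number of real cubes needed to represent $D^3V$. For instance, the cost

$$V=p_1^2+p_2^2+p_1^3-3p_1p_2^2$$

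requires at least three junction points. Its cubic part vanishes on three real lines, whereas a nonzero sum of two real cubes vanishes on only one.

## 7. Conclusion

In discrete time, the value function of a strictly convex linear–quadratic problem has zero third derivative wherever the active set is constant. In continuous time, under (A1)–(A4), each junction point contributes one cube to the third derivative. The junction points and the cost are generated by a solution of the symmetric Darboux system, and they obey no further relations of finite order. Start–up problems with one release per control and regular $G$ correspond in the same way to the nondegenerate solutions of the WDVV equations with a constant positive definite metric.

The realization theorems concern finitely many derivatives at one point, and the state dimension in the construction grows with their order. Exact realization on a neighbourhood is not claimed. Simultaneous or tangential junctions and pure state constraints have not been treated.
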